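# Extension and Nonextension Theorems for Weakly Closed Cost Mappings of the Lexicographic Ky Fan Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower-level cost mapping of the lexicographic Ky Fan inequality is assumed to be paramonotone, weakly closed and Lipschitz continuous on the feasible set. We ask whether it extends to the whole Hilbert space with these properties. On the unit ball of any infinite-dimensional Hilbert space we construct such a mapping, strongly monotone and arbitrarily close to the identity, which has no single-valued weakly closed extension that is monotone or Lipschitz continuous. In the positive direction, every weakly closed Lipschitz mapping on a bounded closed convex set with nonempty interior in a separable Hilbert space has a weakly closed extension with modulus of continuity $O(t\sqrt{\ln(1/t)})$ as $t\to0$. For the ball, this modulus is optimal up to a factor $\sqrt{\ln\ln(1/t)}$.

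**Keywords** Ky Fan inequalities · Variational inequalities · Weak closedness · Monotone extension · Kirszbraun's theorem

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 54C20

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $C\subset\mathcal H$ is nonempty, closed and convex. For a cost mapping $F:C\to\mathcal H$, write
$$\mathrm{Sol}(F,C):=\{x\in C:\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
Given a bifunction $g$, the *lexicographic Ky Fan inequality* asks for a point $x^*\in \mathrm{Sol}(F,C)$ such that $g(x^*,\cdot)\ge0$ on $\mathrm{Sol}(F,C)$. Anh, Thuy and Anh [1], building on Maingé [8], solve it by a projected subgradient method under the following assumption on the lower level:

- (A₂) $F$ is paramonotone, weakly closed and Lipschitz continuous on $C$.

Weak closedness serves to identify weak cluster points, as it already does in the work of Bruck [5]. The method of [1] evaluates $F$ only on $C$. Methods of Tseng's type [14] can leave $C$, and their analysis may require Lipschitz continuity and weak-to-weak continuity on all of $\mathcal H$ (see [4]). This suggests the following question:

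*Is a mapping that satisfies* (A₂) *on $C$ the restriction of one that satisfies* (A₂) *on $\mathcal H$?*

Consider the most regular case, in which $F$ is strongly monotone. Up to a positive factor, $F=I+T$ with $T$ a strict contraction. Three facts point to a positive answer in this case.

1. *Weakly continuous projections.* The mapping $I+T\circ\mathrm{Pr}_C$ is a strongly monotone Lipschitz extension. It is weakly closed if $\mathrm{Pr}_C$ is weakly continuous, for instance in finite dimensions or when $C$ is a box in $\ell^2$.

2. *Extensions without weak closedness.* Kirszbraun's theorem [7] extends Lipschitz mappings from arbitrary subsets of $\mathcal H$ with the same constant, and Minty's correspondence [11] links it with monotone extension (see also [2]). Both kinds of extension can respect a group of isometries [6]. Order-preserving versions are studied in [12].

3. *Real-valued functions.* Matoušková [9] proved that a bounded, weakly continuous Lipschitz function on a weakly closed subset of a reflexive space has a weakly continuous Lipschitz extension. This applies to each coordinate of $F$ when $C$ is bounded.

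For vector-valued mappings, the closest earlier tool known to us is Benyamini's construction [3] of retractions onto the ball that are both weakly continuous and uniformly continuous in norm. Such a retraction cannot be better than Hölder continuous of order $1/2$ (Remark 1). We have not found the above question in the literature.

We show that the answer is negative and measure how much regularity is lost.

- If $\dim\mathcal H=\infty$, there is a nonexpansive weakly continuous $T:\mathbb B\to\mathcal H$ such that, for every $\varepsilon\in(0,1)$, no weakly closed extension of $I+\varepsilon T$ is monotone, and none is Lipschitz continuous (Theorem 2). In particular, Matoušková's theorem has no Hilbert-valued version, whatever constant is allowed.
- If $\mathcal H$ is separable and $C$ is bounded with nonempty interior, every weakly closed Lipschitz mapping on $C$ has a weakly closed extension with modulus $O(t\sqrt{\ln(1/t)})$ (Theorem 1).
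- On the ball this modulus is optimal up to a factor $\sqrt{\ln\ln(1/t)}$. Its order is exactly optimal for extensions which, like ours, obey a prescribed Lipschitz estimate whenever one of the two points lies in $C$ (Theorem 3).

Section 2 fixes the terminology and states three standard lemmas. Section 3 constructs the extension. Section 4 contains the examples and the lower bounds.

## 2 Preliminaries

All mappings are single-valued. We write $\mathrm{Pr}_C$ for the metric projection, which is nonexpansive, and $s_+:=\max\{s,0\}$. A mapping $F:D\to\mathcal H$, where $D\subset\mathcal H$, is called

- *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in D$;
- *paramonotone* if it is monotone and equality above forces $F(x)=F(y)$;
- *$\rho$-strongly monotone*, with $\rho>0$, if $F-\rho I$ is monotone;
- *weakly closed* if $x^k\rightharpoonup x$ in $D$ and $F(x^k)\rightharpoonup w$ imply $w=F(x)$;
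- *weakly continuous* if $x^k\rightharpoonup x$ in $D$ implies $F(x^k)\rightharpoonup F(x)$.

The last two notions are sequential. A strongly monotone mapping is paramonotone. The *modulus of continuity* of $F$ is
$$\omega_F(t):=\sup\{\|F(x)-F(y)\|:x,y\in D,\ \|x-y\|\le t\}.$$
If $D$ is convex, subdividing the segment $[x,y]$ gives
$$\|F(x)-F(y)\|\le\frac{2\omega_F(t)}{t}\|x-y\|\qquad\text{whenever }\|x-y\|\ge t>0.\tag{1}$$

The first lemma follows from the weak sequential compactness of balls and the boundedness of weakly convergent sequences.

**Lemma 1** (i) *A mapping on a closed convex set is weakly continuous if and only if it is weakly closed and bounded on bounded sets.*

(ii) *A bounded mapping with values in the closed span of an orthonormal system is weakly continuous if all its coordinates in that system are weakly continuous.*

In particular, weak closedness and weak continuity are equivalent for Lipschitz mappings on $C$.

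**Lemma 2** [13] *A monotone mapping on an open subset of $\mathcal H$ is locally bounded.*

**Lemma 3** *Let $X$ be a compact metric space. If a uniformly bounded sequence of continuous mappings $X\to\mathbb R^n$ converges pointwise to a continuous mapping $f$, then $f$ is a uniform limit of finite convex combinations of its terms.*

This is Mazur's theorem, since the sequence converges weakly in $C(X;\mathbb R^n)$ by dominated convergence.

## 3 Extension Results

In this section $\mathcal H$ is separable and infinite-dimensional. We fix an orthonormal basis $\{e_i\}_{i\ge1}$ and denote by $P_n$ the orthogonal projection onto the span of $e_1,\dots,e_n$. We use the cutoff function
$$\theta(s):=\min\{1,(2-2s)_+\},$$
which is $2$-Lipschitz, equals $1$ for $s\le1/2$ and vanishes for $s\ge1$.

The first step is an extension whose first $i$ coordinates are jointly Lipschitz, with a constant independent of $i$, on a cylinder containing $C$.

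**Lemma 4** *Let $0\in C\subset\mathbb B$, and let $T:C\to\mathcal H$ be nonexpansive and weakly continuous. There exist closed convex sets $C_1\supset C_2\supset\cdots$ with intersection $C$, and a weakly continuous extension $A:\mathcal H\to T(0)+\mathbb B$ of $T$, such that for every $i$:*

(i) *$d_i:=\mathrm{dist}(\cdot,C_i)$ is weakly continuous;*

(ii) *$P_iA$ is Lipschitz continuous on $\mathcal H$ and $15$-Lipschitz on $C_i$;*

(iii) *$\|P_i(A(\kappa y)-A(y))\|\le30(\kappa-1)$ whenever $\kappa\ge1$ and $\kappa y\in C_i$.*

*Proof* In the weak topology, $C$ is compact and metrizable. The mappings $T\circ\mathrm{Pr}_C\circ P_N$ are nonexpansive and weakly continuous on $\mathcal H$, and they converge to $T$ pointwise on $C$. By Lemma 3, for each $n$ there is a finite convex combination $A_n$ of them with
$$\sup_{x\in C}\|P_n(A_n(x)-T(x))\|\le2^{-n}.$$
Each $A_n$ is nonexpansive and takes values in $T(0)+\mathbb B$.

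Choose $N_1<N_2<\cdots$ so that $A_1(x),\dots,A_{n+1}(x)$ depend only on $P_{N_n}x$, and put
$$C_n:=\{x\in\mathcal H:P_{N_n}x\in P_{N_n}C\}.$$
By the weak compactness of $C$, these convex sets are closed and decrease to $C$. Moreover, $d_n(x)=\mathrm{dist}(P_{N_n}x,P_{N_n}C)$, which proves (i). Comparing $x$ with a point $y\in C$ such that $\|P_{N_n}(x-y)\|=d_n(x)$, we get
$$\|P_n(A_{n+1}(x)-A_n(x))\|\le\tfrac32\,2^{-n}+2d_n(x).\tag{2}$$

Set $\theta_k(x):=\theta(2^kd_k(x))$ and
$$W_n:=A_1+\sum_{k=1}^n\theta_k\,(A_{k+1}-A_k).$$
Since $\theta_k$ is nonincreasing in $k$, the vector $W_n(x)$ is a convex combination of $A_1(x),\dots,A_{n+1}(x)$. It depends only on $P_{N_n}x$.

If $x\notin C$, the sequence $\{W_n(x)\}$ is eventually constant, and we call its final value $A(x)$. If $x\in C$, then $W_n(x)=A_{n+1}(x)\rightharpoonup T(x)$, and we put $A(x):=T(x)$. By (2),
$$\|\theta_kP_i(A_{k+1}-A_k)\|\le\tfrac72\,2^{-k}\qquad\text{for }k\ge i.$$
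Hence $P_iW_n\to P_iA$ uniformly on $\mathcal H$, and $A$ is weakly continuous by Lemma 1.

To prove (ii), differentiate $P_iW_n$ along a segment traversed at unit speed. Almost everywhere, the derivative is a convex combination of the derivatives of the $P_iA_k$, plus
$$\sum_{k=1}^n\dot\theta_k\,P_i(A_{k+1}-A_k).$$
Here $|\dot\theta_k|\le2^{k+1}$, and $\dot\theta_k\ne0$ requires $2^kd_k\in[1/2,1]$. As $d_k$ is nondecreasing in $k$, this happens for at most two indices. A nonzero term with $k>i$ has norm at most $7$, by (2). A term with $k\le i$ has norm at most $2^{i+2}$, and it vanishes if the segment lies in $C_i$. Thus $P_iW_n$ is $15$-Lipschitz on $C_i$, and it is Lipschitz on $\mathcal H$ uniformly in $n$. Letting $n\to\infty$ gives (ii).

In (iii) we also have $y\in C_i$, because $0\in C_i$. If $y\in C$, then $\|y\|\le1$ and (ii) suffices. Otherwise, let $n\ge i$ be the largest index with $d_n(y)<2^{-n}$. Since $d_k$ is convex and vanishes at $0$, we have $d_k(\kappa y)\ge d_k(y)\ge2^{-k}$ for $k>n$. So $A=W_n\circ P_{N_n}$ at both $y$ and $\kappa y$. Finally, $P_{N_n}C_i\subset C_i$ and $\|P_{N_n}y\|\le2$. The Lipschitz bound for $P_iW_n$ on $C_i$ now yields (iii). □

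**Theorem 1** *Let $\mathcal H$ be separable, let $x_0+r\mathbb B\subset C\subset x_0+R\mathbb B$ with $0<r\le R$, and let $F:C\to\mathcal H$ be weakly closed and $L$-Lipschitz. Put $\Lambda:=c_0LR/r$, where $c_0$ is a suitable absolute constant.*

(i) *$F$ has a weakly continuous extension $\widetilde F:\mathcal H\to\mathcal H$ such that*
$$\omega_{\widetilde F}(t)\le\Lambda\,t\sqrt{\ln(2+R/t)}\qquad\forall t>0,\tag{3}$$
$$\|\widetilde F(x)-F(y)\|\le\Lambda\|x-y\|\qquad\forall x\in\mathcal H,\ y\in C.\tag{4}$$

(ii) *For each $\delta\in(0,1/2]$, there is a weakly continuous mapping on $\mathcal H$ that is $\Lambda\sqrt{\ln(1/\delta)}$-Lipschitz and coincides with $F$ on $x_0+(1-\delta)(C-x_0)$.*

*Proof* After a translation and rescaling, we may assume that $x_0=0$ and $R=L=1$. Apply Lemma 4 with $T:=F$. Put $\rho_m:=1-2^{-m}$ for $m\ge0$, and for $m\ge1$ define
$$\Delta_m(x):=A(\rho_mx)-A(\rho_{m-1}x),\qquad\theta_{m,i}(x):=\theta\big(2^md_i(x)/r\big),$$
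$$E_m(x):=\sum_{i\ge1}\theta_{m,i}(x)\langle\Delta_m(x),e_i\rangle e_i,\qquad F_n:=F(0)+\sum_{m=1}^nE_m.$$
This is a dyadic gluing in the manner of Whitney [15], except that each coordinate uses its own distance function. The proof proceeds in three claims.

**Claim 1** If $m\ge1$ and $d_i(x)\le r2^{-m}$, then $\rho_mx\in C_i$ and $\|P_i\Delta_m(x)\|\le60\cdot2^{-m}$.

Write $x=y+z$ with $y\in C_i$ and $\|z\|\le r2^{-m}$. Then
$$\rho_mx=\rho_my+2^{-m}(2^m\rho_mz)$$
is a convex combination of $y$ and a point of $r\mathbb B\subset C_i$. For $m\ge2$, the estimate follows from Lemma 4(iii) with $\kappa=\rho_m/\rho_{m-1}\le1+2^{1-m}$. For $m=1$, we have $\|\Delta_1(x)\|=\|A(x/2)-F(0)\|\le1$. This proves the claim.

Since $d_i(x)$ is nondecreasing in $i$, the indices with $\theta_{m,i}(x)\neq0$ form an initial segment. Claim 1 therefore gives $\|E_m(x)\|\le60\cdot2^{-m}$ for all $x$, and $E_m$ is weakly continuous by Lemma 1. So $F_n$ converges uniformly to a weakly continuous mapping $\widetilde F$, with
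$$\|\widetilde F(x)-F_n(x)\|\le60\cdot2^{-n}\qquad\forall x\in\mathcal H,\ n\ge0.\tag{5}$$
For $x\in C$ the sum telescopes to $F_n(x)=F(\rho_nx)$. Hence $\widetilde F$ extends $F$.

**Claim 2** The mapping $F_n$ is Lipschitz continuous with constant $200\sqrt n/r$.

Write $a_{m,i}(x):=\langle A(\rho_mx),e_i\rangle$. Let $\pi_{m,i}:=\theta_{m,i}-\theta_{m+1,i}$ for $1\le m<n$, and $\pi_{n,i}:=\theta_{n,i}$. For fixed $i$ these weights are nonnegative and their sum is at most $1$. All these functions are Lipschitz. Along a line traversed at unit speed, the $i$th coordinate of $F_n$ therefore has derivative $\alpha_i+\beta_i$ almost everywhere, where
$$\alpha_i:=\sum_{m=1}^n\pi_{m,i}\,\dot a_{m,i},\qquad\beta_i:=\sum_{m=1}^n\dot\theta_{m,i}\,\langle\Delta_m,e_i\rangle.$$

Fix an integer $p$. If $\pi_{m,i}(x)>0$, then $d_i(x)<r2^{-m}$. By Claim 1, $\rho_mx'\in C_i$ for all $x'$ near $x$. For each $m$, apply Lemma 4(ii) with the largest such $i\le p$. Together with Jensen's inequality, this gives
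$$\sum_{i\le p}\alpha_i^2\le\sum_{m=1}^n\ \sum_{i\le p,\ \pi_{m,i}>0}\dot a_{m,i}^2\le15^2n.$$

Next, $|\dot\theta_{m,i}|\le2^{m+1}/r$, and $\dot\theta_{m,i}\ne0$ requires $2^md_i/r\in[1/2,1]$. For each $i$ this holds for at most two values of $m$. By Claim 1,
$$\sum_{i\le p}\beta_i^2\le2\sum_{m=1}^n\Big(\frac{2^{m+1}}r\Big)^2\sum_{i\le p,\ d_i\le r2^{-m}}\langle\Delta_m,e_i\rangle^2\le2n\Big(\frac{120}r\Big)^2.$$
Since $r\le1$, it follows that $P_pF_n$ is $200\sqrt n/r$-Lipschitz. Letting $p\to\infty$ proves the claim.

**Claim 3** Estimates (3) and (4) and assertion (ii) hold.

By (5) and Claim 2,
$$\omega_{\widetilde F}(t)\le200\sqrt n\,t/r+120\cdot2^{-n}.$$
The choice $n=\lceil\log_2(2+1/t)\rceil$ gives (3).

Let $y\in C$ and $t:=\|x-y\|>0$. If $t>r/4$, then (5) with $n=0$ gives $\|\widetilde F(x)-F(y)\|\le61\le244t/r$. Otherwise, choose $n\ge1$ with $r2^{-n-2}<t\le r2^{-n-1}$. Then $\theta_{m,i}(x)=1$ for all $m\le n$ and all $i$, and $\rho_nx\in C$ by Claim 1. Thus $F_n(x)=F(\rho_nx)$, and
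$$\|\widetilde F(x)-F(y)\|\le60\cdot2^{-n}+\|\rho_nx-y\|\le61\cdot2^{-n}+t\le245t/r.$$
This is (4).

For (ii), take $n=\lceil\log_2(1/\delta)\rceil$. The mapping $x\mapsto F_n(x/\rho_n)$ is weakly continuous and $400\sqrt n/r$-Lipschitz, and it equals $F$ on $\rho_nC\supset(1-\delta)C$. □

**Remark 1** No weakly continuous retraction $Q:\mathcal H\to\mathbb B$ satisfies (3). For $0<t<1$, we have $Q(e_1+te_n)\rightharpoonup e_1$. The convergence is strong, because the sequence lies in $\mathbb B$ and $\|e_1\|=1$. On the other hand, $Q$ fixes $\sqrt{1-t^2}\,e_1+te_n$ for $n\ge2$, and this point lies within $t^2$ of $e_1+te_n$. Hence $\omega_Q(t^2)\ge t$.

## 4 Examples and Nonextension Results

Now let $\mathcal H$ be any infinite-dimensional real Hilbert space. Fix an orthonormal system $\{e,e'\}\cup\{e_{j,n}:j,n\ge1\}$. For $x\in\mathcal H$ write
$$v=\langle x,e\rangle,\qquad u=\langle x,e'\rangle,\qquad x_{j,n}=\langle x,e_{j,n}\rangle,\qquad\sigma(x)=1-v^2-u^2.$$
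Then
$$\sum_{j,n}x_{j,n}^2\le\sigma(x)\qquad\forall x\in\mathbb B.\tag{6}$$

The example below consists of sawtooth functions at many scales. Inside the ball, (6) allows at most one of them to be active at any point. Outside the ball, weak continuity will force many of them to be active at once.

**Example 1** Let $\{\ell_j\}_{j\ge1}$ be positive numbers such that
$$M_j:=\ell_j/\ell_{j+1}\ \text{ is an integer},\qquad M_j\ge11,\qquad M_j^2\ell_j\le1/8.\tag{7}$$
Put $r_j:=\sqrt{\ell_{j+1}}$. Then
$$\ell_j\le r_j\le\frac1{100},\qquad\sum_{i>j}r_i^2\le\frac{r_j^2}{10}.\tag{8}$$
Define
$$\phi_j(u):=\mathrm{dist}(u,2\ell_j\mathbb Z),\qquad\psi_j(s):=\min\{1,(s/r_j-1)_+\}.$$
For $x\in\mathbb B$, set
$$h_j(x):=\min\{\phi_j(u),(\ell_j-\sigma(x))_+\},\qquad R_j(x):=\sum_{n\ge1}\psi_j(x_{j,n})\prod_{i<n}\big(1-\psi_j(x_{j,i})\big)\,e_{j,n},$$
$$S(x):=\sum_{j\ge1}h_j(x)R_j(x).$$

**Lemma 5** *The mapping $S:\mathbb B\to\mathcal H$ is $3$-Lipschitz and weakly continuous.*

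*Proof* If $h_j(x)>0$, then $\sigma(x)<\ell_j$. If $R_j(x)\ne0$, then some $x_{j,n}>r_j$, so $\sigma(x)>\ell_{j+1}$ by (6). Hence at most one term of $S(x)$ is nonzero. Each $h_j$ is $2$-Lipschitz on $\mathbb B$ and takes values in $[0,\ell_j]$.

For a finitely supported sequence $q$ in $[0,1]$, the numbers $q_n\prod_{i<n}(1-q_i)$ are nonnegative and have sum at most $1$. Changing one entry $q_i$ by $s$ changes the $i$th number by at most $|s|$, and the later numbers by at most $|s|$ in total. Therefore $\|R_j(x)\|\le1$ and
$$\|R_j(x)-R_j(y)\|\le2\sum_n|\psi_j(x_{j,n})-\psi_j(y_{j,n})|.$$

Suppose that $h_j(x)$ and $h_j(y)$ are both positive. By (6), the last sum has at most $2M_j$ nonzero terms. The Cauchy–Schwarz inequality and (7) give
$$\ell_j\|R_j(x)-R_j(y)\|\le\frac{2\ell_j\sqrt{2M_j}}{r_j}\|x-y\|=\sqrt{8M_j^2\ell_j}\,\|x-y\|\le\|x-y\|.$$
So $\|h_j(x)R_j(x)-h_j(y)R_j(y)\|\le3\|x-y\|$. If $h_j(x)$ or $h_j(y)$ vanishes, the same bound holds with constant $2$.

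Thus every term is $3$-Lipschitz. The sets on which the terms are nonzero are disjoint, and a Lipschitz function of one variable has derivative zero almost everywhere on its zero set. Differentiating along segments shows that every partial sum is $3$-Lipschitz, and hence so is $S$.

Finally, each coordinate of $S$ is a continuous function of finitely many coordinates of $x$. Lemma 1 gives weak continuity. □

The next lemma contains the obstruction. It uses only a one-sided Lipschitz condition, so it covers monotone and Lipschitz extensions together.

**Lemma 6** *Let $J\ge1$, $\eta:=\ell_{2J+1}$ and $D:=e+8r_J\mathbb B$. Let $G:D\to\mathcal H$ be weakly continuous and equal to $S$ on $D\cap(1-\eta)\mathbb B$. Suppose that $K,K_0\ge0$, that*
$$\langle G(x)-G(y),x-y\rangle\ge-K\|x-y\|^2\qquad\text{for all }x,y\in D\text{ with }\|x-y\|\ge\eta,\tag{9}$$
*and that (9) holds with $K_0$ in place of $K$ when, in addition, $y\in(1-\eta)\mathbb B$. If*
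$$M_j\ge120(2K_0+3)\qquad\text{for }J<j\le2J,$$
*then $K\ge\sqrt J/6$.*

*Proof* We use coordinates $z=(v,u,a_{J+1},\dots,a_{2J})$ in $\mathbb R^{J+2}$. Let $D'$ be the closed ball in this space with center $(1,0,\dots,0)$ and radius $8r_J$.

**Claim 1** There is a mapping $f=(f_v,f_u,f_{J+1},\dots,f_{2J}):D'\to\mathbb R^{J+2}$ which satisfies both one-sided conditions imposed on $G$ and has the following properties.

(a) If $\|z\|\le1-\eta$, then $f_v(z)=f_u(z)=0$ and $f_j(z)=h_j(ve+ue')\psi_j(a_j)$.

(b) The components $f_v$ and $f_u$ do not depend on any $a_i$, and $f_j$ does not depend on the $a_i$ with $i<j$.

We take iterated limits, as in the asymptotic theory of Banach spaces [10]. For $\mathbf n=(n_{J+1},\dots,n_{2J})$, consider the linear isometry
$$\iota_{\mathbf n}z:=ve+ue'+\sum_{j=J+1}^{2J}a_je_{j,n_j}.$$
The mapping $G$ is bounded by Lemma 1. Using a free ultrafilter on $\mathbb N$ for each limit, we may therefore define
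$$f(z):=\lim_{n_{2J}}\cdots\lim_{n_{J+1}}\iota_{\mathbf n}^*G(\iota_{\mathbf n}z).$$
Each mapping $\iota_{\mathbf n}^*G\iota_{\mathbf n}$ satisfies (a) and the one-sided conditions, and these pass to the limit.

In the component $\langle G(\iota_{\mathbf n}z),e_{j,n_j}\rangle$, the limits in $n_{J+1},\dots,n_{j-1}$ are taken first, with $n_j$ fixed. Since $e_{i,n}\rightharpoonup0$ as $n\to\infty$ and $G$ is weakly continuous, these limits delete the terms $a_ie_{i,n_i}$, $i<j$, one after another. The resulting points remain in $D$. In the components along $e$ and $e'$, all the terms $a_ie_{i,n_i}$ are deleted. This proves (b), and with it the claim.

For $0\le u\le\ell_J$, consider the curve
$$z(u):=\big(v(u),u,a_{J+1}(u),\dots,a_{2J}(u)\big),\qquad v(u):=\sqrt{1-2\eta-u^2},\qquad a_j(u):=4r_j-\frac{\phi_j(u)}{\sqrt J}.$$
By (8), we have $a_j(u)\in[3r_j,4r_j]$, $u\le r_J$, $1-v(u)\le r_J$ and $|v'(u)|\le1$. Thus $z(u)$ lies within $6r_J$ of the center of $D'$, and this remains true if some of the $a_j$ are replaced by $0$.

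**Claim 2** For $0\le u\le\ell_J$ and $J<j\le2J$,
$$f_v(z(u))=f_u(z(u))=0\qquad\text{and}\qquad|f_j(z(u))-\phi_j(u)|\le\ell_j/4.$$

The point $(v(u),u,0,\dots,0)$ has squared norm $1-2\eta\le(1-\eta)^2$. So the first assertion follows from (a) and (b).

Fix $j$, and let $\bar z$ be obtained from $z(u)$ by setting $a_i=0$ for $i<j$. By (b), $f_j(\bar z)=f_j(z(u))$ and $f_v(\bar z)=0$. Put $s:=30r_j^2$, so that $2\eta\le s\le r_j$. Let $y^\pm\in D'$ be obtained from $\bar z$ by replacing $v$ with $v-s$ and $a_j$ with $a_j\pm s$. At these points $\sigma$ takes the value $2\eta+2v(u)s-s^2$, which lies in $[2\eta+s,3s]$. By (8),
$$\|y^\pm\|^2\le1-2\eta-s+25r_j^2+16\sum_{i>j}r_i^2\le1-2\eta.$$
Hence (a) applies to $y^\pm$. Since $a_j\pm s\ge2r_j$ and $\phi_j-\sigma\le h_j\le\phi_j$, we obtain
$$f_v(y^\pm)=0,\qquad|f_j(y^\pm)-\phi_j(u)|\le3s.$$
The one-sided condition with constant $K_0$, applied to the pairs $\bar z,y^\pm$, reads
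$$\mp s\big(f_j(\bar z)-f_j(y^\pm)\big)\ge-2K_0s^2.$$
Thus $f_j(y^-)-2K_0s\le f_j(\bar z)\le f_j(y^+)+2K_0s$. Consequently,
$$|f_j(z(u))-\phi_j(u)|\le(2K_0+3)s=\frac{30(2K_0+3)}{M_j}\,\ell_j\le\frac{\ell_j}4.$$

**Claim 3** We have $K\ge\sqrt J/6$.

Let $\tau:=\ell_{2J}$ and $N:=\ell_J/\tau$, which is an integer. For $1\le m\le N$, let $\Delta_m$ now denote the increment along the curve between $u=(m-1)\tau$ and $u=m\tau$. Then $|\Delta_m\phi_j|=\tau$ and $\eta^2\le\|\Delta_mz\|^2\le3\tau^2$. Since $f_v$ and $f_u$ vanish on the curve, (9) gives
$$\sum_{j=J+1}^{2J}\Delta_mf_j\,\Delta_m\phi_j\le3K\sqrt J\,\tau^2.\tag{10}$$

Fix $j$. The interval $[0,\ell_J]$ splits into $\ell_J/\ell_j$ intervals of length $\ell_j$. Each of them is a union of grid intervals, and on each of them $\phi_j$ has constant slope $1$ or $-1$. Over such an interval, the sum of $\Delta_mf_j\,\Delta_m\phi_j$ telescopes, and by Claim 2 it is at least $\tau(\ell_j-2\cdot\ell_j/4)$. Hence
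$$\sum_{m=1}^N\Delta_mf_j\,\Delta_m\phi_j\ge\frac{\tau\ell_J}2.$$
Summing (10) over $m$, we obtain $J\tau\ell_J/2\le3K\sqrt J\,\tau\ell_J$. This proves the claim. □

**Example 2** Take $\ell_j:=1/(j+10)!$ in Example 1, so that $M_j=j+11$ and (7) holds. Put $T:=S/3$. By Lemma 5, $T$ is nonexpansive and weakly continuous on $\mathbb B$.

In Lemma 6 one can always take $K_0=K$. If $J\ge2500$ and $K<\sqrt J/6$, then
$$120(2K+3)\le40\sqrt J+360\le J,$$
and the lemma gives a contradiction. For these scales, therefore, every weakly continuous $G:D\to\mathcal H$ that equals $S$ on $D\cap(1-\eta)\mathbb B$ and satisfies (9) has
$$K\ge\sqrt J/6,\qquad\text{provided that }J\ge2500.\tag{11}$$

**Theorem 2** *Let $\dim\mathcal H=\infty$, let $T$ be as in Example 2, and let $0<\varepsilon<1$. Then $F:=I+\varepsilon T$ is $(1-\varepsilon)$-strongly monotone and satisfies* (A₂) *on $\mathbb B$. If $U$ is any norm neighborhood of $e$, and $\widetilde F:U\to\mathcal H$ is weakly closed and equals $F$ on $U\cap\mathbb B$, then $\widetilde F$ is neither monotone nor Lipschitz continuous.*

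*Proof* The first assertion follows from Lemma 5. Suppose that $\widetilde F$ is monotone or $L$-Lipschitz. In either case it is bounded on a closed ball around $e$, by Lemma 2 in the monotone case. It is weakly continuous on that ball by Lemma 1.

The mapping $G:=3(\widetilde F-I)/\varepsilon$ equals $S$ on $U\cap\mathbb B$. It satisfies (9) with $K=3/\varepsilon$ or $K=3(L+1)/\varepsilon$, respectively. Since $r_J\to0$, inequality (11) holds for all large $J$ with this fixed $K$. This is impossible. □

The same examples show how close Theorem 1 is to the best possible result.

**Theorem 3** *Let $\dim\mathcal H=\infty$.*

(i) *There are absolute constants $c,t_0>0$ with the following property. If $0<t\le t_0$, and a weakly continuous $\widetilde T:\mathcal H\to\mathcal H$ coincides on $(1-t)\mathbb B$ with the mapping $T$ of Example 2, then*
$$\omega_{\widetilde T}(t)\ge c\,t\sqrt{\frac{\ln(1/t)}{\ln\ln(1/t)}}.$$

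(ii) *For every $\Gamma\ge1$, there are a nonexpansive weakly continuous $T_\Gamma:\mathbb B\to\mathcal H$ and a constant $c_\Gamma>0$ with the following property. Every weakly continuous $\widetilde T:\mathcal H\to\mathcal H$ such that*
$$\|\widetilde T(x)-T_\Gamma(y)\|\le\Gamma\|x-y\|\qquad\forall x\in\mathcal H,\ y\in\mathbb B$$
*satisfies $\omega_{\widetilde T}(t)\ge c_\Gamma\,t\sqrt{\ln(1/t)}$ for all small $t$.*

*Proof* In both parts we may assume that $\omega_{\widetilde T}(t)<\infty$. Let $J$ be the largest integer with $\ell_{2J+1}\ge t$, for the scales in use. By (1), the mapping $G:=3\widetilde T$ satisfies (9) with $K=6\omega_{\widetilde T}(t)/t$.

(i) For small $t$ we have $J\ge2500$, and (11) gives $\omega_{\widetilde T}(t)\ge t\sqrt J/36$. The maximality of $J$ means that $(2J+13)!>1/t$. Hence $(2J+13)\ln(2J+13)>\ln(1/t)$, and so
$$2J+13\ge\frac{\ln(1/t)}{\ln\ln(1/t)}.$$
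This proves (i).

(ii) Take $M:=\lceil120(6\Gamma+3)\rceil$ and $\ell_j:=M^{-j-2}$ in Example 1, and put $T_\Gamma:=S/3$. Condition (7) holds. The hypothesis shows that $\widetilde T$ extends $T_\Gamma$ and that Lemma 6 applies with $K_0=3\Gamma$. Again $\omega_{\widetilde T}(t)\ge t\sqrt J/36$, and now $2J+5>\ln(1/t)/\ln M$. □

Finally, for mappings close to the identity, we estimate the width of the boundary layer that must be given up in order to retain all of (A₂).

**Corollary 1** *Let $\mathcal H$ be separable and infinite-dimensional. There are absolute constants $c_1,c_2>0$ such that the following hold for $0<\varepsilon<1$.*

(i) *Let $F:\mathbb B\to\mathcal H$ be weakly closed, let $F-I$ be $\varepsilon$-Lipschitz, and let $\exp(-c_1\varepsilon^{-2})\le\delta\le1/2$. Then the restriction of $F$ to $(1-\delta)\mathbb B$ has a strongly monotone extension satisfying* (A₂) *on $\mathcal H$.*

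(ii) *If $0\le\delta\le\exp(-c_2\varepsilon^{-2}\ln(2/\varepsilon))$, then the restriction to $(1-\delta)\mathbb B$ of the mapping $F$ of Theorem 2 has no monotone weakly continuous extension to $\mathcal H$.*

*Proof* (i) Apply Theorem 1(ii) to $F-I$. With $c_1:=1/(4c_0^2)$, the resulting mapping is $1/2$-Lipschitz. Adding $I$ gives the required extension.

(ii) Let $J:=\lceil2500/\varepsilon^2\rceil$. For a large enough $c_2$ we have $\delta\le1/(2J+11)!=\ell_{2J+1}$. If $\widetilde F$ were such an extension, then (11) would apply to $G=3(\widetilde F-I)/\varepsilon$ with $K=3/\varepsilon$. But $3/\varepsilon<\sqrt J/6$. □

We close with two observations.

(a) The obstruction in Theorem 2 comes from combining weak closedness with either of the other two properties. The same $F$ has the strongly monotone Lipschitz extension $I+\varepsilon T\circ\mathrm{Pr}_{\mathbb B}$. In a separable space it also has a weakly closed extension satisfying (3).

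(b) Without the side condition (4), a factor $\sqrt{\ln\ln(1/t)}$ separates Theorem 1 from Theorem 3(i), and we do not know which bound gives the true order. Theorem 1 also leaves open the cases of unbounded sets, sets with empty interior and nonseparable spaces.
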